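\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{Finding large empty boxes among\\ uniformly distributed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n>d$ independent uniform points in $[0,1]^d$ it is easy to find an empty axis parallel box of volume of order $(d+\log n)/n$. We ask whether larger empty boxes can be found as well. If $nv/(d+\log n)\to\infty$, then every rule that selects an empty box of volume at least $v$ turns out to be noise sensitive. As a consequence, for fixed $\delta>0$, functions of degree at most $(1-\delta)nv$ in the points are asymptotically uncorrelated with the indicator of the selected box. If in addition $nv\le\frac17 d\log\log(n/d)$, such boxes exist with high probability and the degree threshold $nv$ is sharp. For $d\to\infty$ and $d\le n\le\exp(d^{o(1)})$, circuits of constant depth and polynomial size reach an expected volume of order $d/n$ and no more. On the torus, in the same range, a greedy algorithm is asymptotically optimal and the expected dispersion is $(1+o(1))(1-d^{-d/n})$.
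\end{abstract}

\section{Introduction and main results}

A box is a product of $d$ intervals $[a,b)\subseteq[0,1]$ with $a<b$. It is called empty if it contains none of the given points $x_1,\dots,x_n\in[0,1]^d$. Writing $|B|$ for the volume, the dispersion of these points is
\[
  \disp(x_1,\dots,x_n):=\sup\{|B| \mid B \text{ is an empty box}\}.
\]
Throughout, $X=(X_1,\dots,X_n)$ consists of independent uniform points in $[0,1]^d$. Hinrichs, Krieg, Kunsch and Rudolf \cite{HKKR} proved for $n>d$ that
\begin{equation}\label{eq:HKKR}
  \max\left\{\frac{\log n}{9n},\frac{d}{2\e n}\right\}
  \le \E\disp(X)\le \frac{9d}{n}\log\left(\frac{\e n}{d}\right).
\end{equation}
For $n\ge 4d$, Litvak and Livshyts \cite{LL} showed that with high probability $\disp(X)$ is at most of order $(\log n+d\log\log(n/d))/n$. For the present state of the minimal dispersion we refer to \cite{AL,Wen}.

A feature of \eqref{eq:HKKR} is that both lower bounds come from fast algorithms. The first one is attained by an empty slab. For the second one, a slab with about $d$ points is chosen, and each of these points is cut off in its largest coordinate. Here we ask whether one can do substantially better:
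\begin{center}
\emph{How hard is it to find an empty box of volume $v$ among random points\\ if $v$ is much larger than the lower bound in \eqref{eq:HKKR}?}
\end{center}

Table~\ref{tab} lists known algorithms. Those that come close to the dispersion take time exponential in $d$. In the worst case, the exact problem is W[1]-hard with respect to $d$, see \cite{GKWW}. This says nothing about random points, for which we know of no earlier hardness result.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Points & Volume found & Time\\
\midrule
\cite{DJ16} & arbitrary & order $\log d/(n+\log d)$ & $O(n+d\log d)$\\
\cite{HKKR} & random & order $(d+\log n)/n$ on average & polynomial\\
\cite{DJ13} & arbitrary & $(1-\delta)\disp$ & $O((8\e d\delta^{-2})^d\, n\log^d n)$\\
\cite{Chan} & arbitrary & $\disp$ & $\widetilde O(n^{(5d+2)/6})$, $d\ge4$ fixed\\
\bottomrule
\end{tabular}
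\caption{Algorithms that find large empty boxes.}\label{tab}
\end{table}

For $v\in(0,1)$, a \emph{$v$-rule} is a measurable map $A$ which assigns to $n$ points either an empty box of volume at least $v$ or the symbol $\emptyset$, meaning failure. No limit is put on the cost of computing $A$. We compare boxes by means of the unit vectors $\phi_B:=|B|^{-1/2}\one_B\in L_2([0,1]^d)$, and we set $\phi_\emptyset:=0$. The \emph{overlap} of two boxes is
\[
  \langle\phi_B,\phi_{B'}\rangle=\frac{|B\cap B'|}{\sqrt{|B|\,|B'|}}.
\]
For $p\in(0,1]$, let $X'$ arise from $X$ by replacing each point, independently with probability $p$, by a new uniform point. The box $A(X)$ stays empty with probability at most $\e^{-pnv}$. One might hope to do much better by adjusting the box, since a few intruding points can be cut off at almost no cost. The main result shows that no rule can profit from this.

\begin{thm}\label{thm:noise}
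Let $d,n\in\N$, $v,\delta\in(0,1)$ and $R\ge1$ satisfy
\begin{equation}\label{eq:cond}
  nv\ \ge\ 2^{16}\,\delta^{-2}\bigl(d\log(2R/\delta)+\log n\bigr).
\end{equation}
Then, for every $v$-rule $A$ and every $p\in(0,1]$,
\[
  \P\bigl(\langle\phi_{A(X)},\phi_{A(X')}\rangle\ge \e^{-R}\bigr)\le \exp\bigl(-(1-\delta)\,pnv\bigr).
\]
\end{thm}

We apply this to two standard models of computation. A square integrable function $F$ of the $n$ points with values in $L_2([0,1]^d)$ has \emph{degree} at most $D$ if it is a sum of functions that depend on at most $D$ points each. This covers all polynomials of degree $D$ in the coordinates. The ability of such functions to locate an empty box is measured by
\[
  \corr(D,v):=\sup_{A,F}\ \E\langle F(X),\phi_{A(X)}\rangle\in[0,1],
\]
where $A$ is a $v$-rule and $F$ has degree at most $D$ with $\E\|F(X)\|^2\le1$. This quantity jumps at $D=nv$.

\begin{thm}\label{thm:degree}
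Fix $\delta\in(0,1)$ and let $n,d,v$ vary such that $nv/(d+\log n)\to\infty$.
\begin{enumerate}
\item[(i)] We have $\corr((1-\delta)nv,v)\to0$.
\item[(ii)] If also $n>d$ and $nv\le\frac17 d\log\log(n/d)$, then $\P(\disp(X)\ge v)\to1$ and
\[
  \liminf\ \corr((1+\delta)nv,v)\ge 1/\sqrt2 .
\]
\end{enumerate}
\end{thm}

By the bound of \cite{LL}, the extra condition in (ii) is necessary up to the constant. Degree $D$ is often used as a heuristic proxy for running time roughly exponential in $D$, see \cite{HS}. In this sense the threshold corresponds to blind guessing, as a fixed box of small volume $v$ is empty with probability about $\e^{-nv}$.

The second model consists of Boolean circuits with NOT gates and with AND and OR gates of unbounded fan-in. A circuit reads binary digits of the points and writes the binary digits of the endpoints of a box. Its size counts inputs, outputs and gates. Its \emph{value} $V$ is the volume of the output if this is an empty box, and zero otherwise.

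\begin{cor}\label{cor:circuit}
There is an absolute constant $C$ with the following property. If $h\in\N$, $d\ge d_0(h)$ and $d\le n\le\exp(d^{1/(h+5)})$, then every circuit of depth $h$ and size at most $\exp(d^{1/(h+5)})$ satisfies
\[
  \E V\le Cd/n .
\]
Conversely, for all $n\ge d\ge2$, circuits of bounded depth and of size polynomial in $n$ achieve $\E V\ge d/(16n)$.
\end{cor}

Thus the construction of \cite{HKKR} has the optimal order among such circuits. In the same range, Theorem~\ref{thm:degree} shows that the expected dispersion is larger by a factor of order at least $\log\log(n/d)$ when $n/d\to\infty$.

The situation on the torus is different. Let $\widetilde{\disp}$ be the dispersion with respect to periodic boxes, that is, products of open arcs in $\mathbb R/\mathbb Z$. Let $\widetilde N(\eps,d)$ be the least $n$ with $\E\widetilde{\disp}(X)\le\eps$. For fixed $\eps$ its order lies between $d$ and $d\log d$, see \cite{HKKR,LL,Ull}, and its precise growth was left open in \cite{HKKR}.

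\begin{thm}\label{thm:torus}
Let $d\to\infty$ and $\log n\le d^{o(1)}$. Then
\[
  \E\widetilde{\disp}(X)=(1+o(1))\bigl(1-d^{-d/n}\bigr).
\]
For each fixed $\delta\in(0,1)$, an algorithm with polynomially many arithmetic operations and comparisons finds, with probability $1-o(1)$, an empty periodic box of volume at least $(1-\delta)(1-d^{-d/n})$. In particular, for fixed $\eps\in(0,1)$,
\[
  \widetilde N(\eps,d)=(1+o(1))\,\frac{d\log d}{-\log(1-\eps)} .
\]
\end{thm}

The proof of Theorem~\ref{thm:noise} belongs to the overlap gap method of Gamarnik and Sudan \cite{GS}, which was applied to polynomials and circuits in \cite{GJW}. Closest to our work are Huang and Sellke \cite{HS}, from whom we take the use of a reversible chain of instances, and Mallarapu and Sellke \cite{MS}, who obtain a nearly linear relation between degree and quality for number partitioning. Noise sensitivity of selection rules for the binary perceptron is studied in \cite{Perc}. In \cite{MS} solutions are isolated, whereas empty boxes can be deformed. We therefore prove that their clusters are small, by embedding binary trees into paths. This device is known from percolation, see \cite{Rath,CM}.

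Section~\ref{sec:noise} contains the proof of Theorem~\ref{thm:noise}. Theorem~\ref{thm:degree} and Corollary~\ref{cor:circuit} are proven in Section~\ref{sec:degree}, and Theorem~\ref{thm:torus} in Section~\ref{sec:torus}. The scope of the results is discussed in Section~\ref{sec:notes}. We write $t:=nv$, and $\#S$ is the cardinality of a set $S$.

\section{Proof of Theorem~\ref{thm:noise}}\label{sec:noise}

In this section we put
\[
  \eta:=\frac{\delta}{40},\qquad w:=(1-\eta)v,\qquad
  M(r):=\frac1v\left(\frac{200\,r}{\eta}\right)^{2d},\qquad H:=\log M(128R).
\]
Condition \eqref{eq:cond} gives $v\ge1/n$. Hence $H\le\log n+40d\log(2R/\delta)$, and therefore
\begin{equation}\label{eq:H}
  H\le\eta^2t .
\end{equation}

\subsection{Counting boxes}

Let $B\vee B'$ be the smallest box that contains $B$ and $B'$, and define
\[
  \rho(B,B'):=\log\frac{|B\vee B'|}{\sqrt{|B|\,|B'|}}.
\]
This makes sense for all boxes in $\mathbb R^d$, and it is the sum of the corresponding quantities for the $d$ sides. Since $x+y-z\le xy/z$ for $x,y\ge z>0$, any three intervals satisfy
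\[
  |I\vee K|\le|I\vee J|+|J\vee K|-|J|\le\frac{|I\vee J|\,|J\vee K|}{|J|}.
\]
So $\rho$ is a metric. For intersecting intervals the same inequality gives $|I\vee J|\le|I|\,|J|/|I\cap J|$, and thus
\begin{equation}\label{eq:overlap}
  \langle\phi_B,\phi_{B'}\rangle\le\e^{-\rho(B,B')} .
\end{equation}
We need an inner approximation of the large boxes, as in \cite{LL}, but with a bound on the number of its members in each $\rho$-ball.

\begin{lem}\label{lem:net}
There is a set $\Gamma$ of boxes of volume at least $w$ such that
\begin{enumerate}
\item[(a)] every box $B$ with $|B|\ge v$ contains some $b\in\Gamma$ with $\rho(B,b)\le1/2$;
\item[(b)] every $\rho$-ball of radius $r\ge1$ contains at most $M(r)$ members of $\Gamma$;
\item[(c)] $\log\#\Gamma\le H/v$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s:=\eta/(8d)$. Among the subintervals of $[0,1]$ of length at least $v$, choose a maximal family $\mathcal J$ with pairwise distances larger than $s$. For $J\in\mathcal J$, let $J^\circ$ arise by removing the length $3s|J|$ at both ends. Let $\Gamma$ consist of all products $J_1^\circ\times\dots\times J_d^\circ$ of volume at least $w$.

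Suppose that $\rho(I,J)\le s$. The ratios $x=|I\vee J|/|I|$ and $y=|I\vee J|/|J|$ are at least one, and $xy\le\e^{2s}$. Hence
\[
  |I\vee J|-|I|=y(1-1/x)|J|\le(xy-1)|J|\le3s|J|,
\]
so that $J^\circ\subseteq I$. Moreover, $|J^\circ|\ge(1-6s)\e^{-2s}|I|\ge(1-8s)|I|$. Applying this to each side of $B$, we obtain $b\subseteq B$ with $|b|\ge(1-\eta)|B|$. This proves (a).

For the counting, equip the set of all intervals $[x,y)\subset\mathbb R$ with the measure $(y-x)^{-2}\,\mathrm dx\,\mathrm dy$. This measure and $\rho$ are invariant under translations and dilations, so all balls of radius $r$ have the same measure. We compute it for the center $[0,1)$, using the length $\ell=y-x$ as a variable. The subintervals and the superintervals contribute
\[
  \int_{\e^{-2r}}^1\frac{1-\ell}{\ell^2}\,\mathrm d\ell=\e^{2r}-1-2r
  \quad\text{and}\quad
  \int_1^{\e^{2r}}\frac{\ell-1}{\ell^2}\,\mathrm d\ell=\e^{-2r}-1+2r .
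\]
The intervals with $x>0$ and $y>1$ contribute
\[
  \int_{\e^{-2r}}^{\e^{2r}}\frac{\e^r\sqrt\ell-\max\{1,\ell\}}{\ell^2}\,\mathrm d\ell=\e^{2r}-1-2r,
\]
and so do their mirror images. The derivative of the total is $4(\e^{2r}-1)+4\sinh(2r)$, which lies between $16r$ and $16r\e^{2r}$. Consequently, a one-dimensional ball of radius $s/2$ has measure at least $2s^2$. A $d$-dimensional ball of radius $r$ has product measure at most $16^d\e^{2r}r^{2d}/(2d)!$.

Assign to $J_1^\circ\times\dots\times J_d^\circ\in\Gamma$ the product of the balls of radius $s/2$ around $J_1,\dots,J_d$. These products are disjoint, and each lies within distance $d(4s+s/2)\le1$ of its box. So a ball of radius $r$ contains at most
\[
  \frac{16^d\,\e^{2r+2}(r+1)^{2d}}{(2d)!\,(2s^2)^d}\le\e^{2r+2}\left(\frac{31(r+1)}{\eta}\right)^{2d}
\]
members of $\Gamma$. Put $r_*:=\frac12\log(1/w)$. For $1\le r\le r_*$ the last bound is at most $M(r)$. All of $\Gamma$ lies within distance $r_*$ of $[0,1)^d$, so the bound also gives $\#\Gamma\le M(r)$ for $r\ge\max\{1,r_*\}$. This proves (b). Finally, $r=1/v$ yields
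\[
  \log\#\Gamma\le\log M(1)+2d\log(1/v)\le H+H(1/v-1). \qedhere
\]
\end{proof}

\subsection{Clusters of empty boxes}

Call $a,b\in\Gamma$ \emph{adjacent} if $\rho(a,b)\le2R$. Given $m$ independent uniform points, the \emph{cluster} of $a\in\Gamma$ is the set of all $b\in\Gamma$ that are joined to $a$ by a path of adjacent empty boxes. It has no elements if $a$ contains a point. Let $\chi(m)$ be the maximum over $a$ of the expected cardinality of the cluster of $a$.

\begin{lem}\label{lem:cluster}
If $mw\ge8H$, then $\chi(m)\le\e^{H-mw}$.
\end{lem}

\begin{proof}
Let $r_j:=2R\cdot8^j$. The numbers $\log M(r_j)$, $j\ge0$, are positive and affine in $j$, and $\log M(r_2)=H$. Thus
\begin{equation}\label{eq:scales}
  \sum_{i\ge1}2^{-i}\log M(r_i)=H
  \quad\text{and}\quad
  \log M(r_{j+1})\le\tfrac{j+1}2H\le2^{j-1}H\quad(j\ge1).
\end{equation}
The $0$-tree with root $a\in\Gamma$ is the set $\{a\}$. For $j\ge1$, a \emph{$j$-tree} with root $a$ is the union of two $(j-1)$-trees with roots $a$ and $a'$, where
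\[
  r_j/2<\rho(a,a')\le5r_j/8 .
\]
By induction, a $j$-tree lies within distance $r_j$ of its root. Its two halves are therefore more than $r_j/4$ apart, and it has $2^j$ elements. We use three facts about trees.

First, a path from $a$ to a box at distance more than $r_j$ from $a$ contains a $j$-tree with root $a$. This is clear for $j=0$. For $j\ge1$, let $a'$ be the first box on the path with $\rho(a,a')>r_j/2$. Then $\rho(a,a')\le r_j/2+2R\le5r_j/8$. The end of the path is farther than $r_{j-1}$ from both $a$ and $a'$, so the induction hypothesis applies to both roots.

Second, the maximal number $T_j$ of $j$-trees with a given root satisfies $T_0=1$ and $T_j\le M(r_j)T_{j-1}^2$. By \eqref{eq:scales} we get $\log T_j\le2^jH$.

Third, the boxes of a $j$-tree $\mathcal T$ cover a volume of at least $\frac78\,2^jw$. Indeed, let $f:=\sum_{b\in\mathcal T}\phi_b$. Then $\int f\ge2^j\sqrt w$, and \eqref{eq:overlap} gives
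\[
  \int f^2\le2^j\Bigl(1+\sum_{i\ge1}2^{i-1}\e^{-r_i/4}\Bigr)\le\tfrac87\,2^j .
\]
The claim follows from the Cauchy--Schwarz inequality.

By these facts, the cluster of $a$ reaches beyond distance $r_j$ with probability at most $\exp(2^j(H-\frac78mw))$. We sort its members by their distance from $a$ and use \eqref{eq:scales} to obtain
\[
  \chi(m)\le M(r_1)\,\e^{-mw}+\sum_{j\ge1}\exp\Bigl(2^j\bigl(\tfrac32H-\tfrac78mw\bigr)\Bigr).
\]
The $j$-th exponent is at most $-\frac{11}{16}2^jmw\le-jmw$, so the sum is at most $2\e^{-mw}$. As $M(r_1)+2\le M(r_2)=\e^H$, the lemma follows.
\end{proof}

\subsection{Repeated resampling}

Call two configurations $x,x'$ of $n$ points \emph{linked} if $A$ succeeds on both and $\rho(A(x),A(x'))\le R$. Let $q$ be the probability that $X$ and $X'$ are linked. By \eqref{eq:overlap} it suffices to show that
\begin{equation}\label{eq:goal}
  q\le\exp(-(1-7\eta)pt).
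\end{equation}
If $A$ succeeds on $x$, let $b(x)\subseteq A(x)$ be the first member of $\Gamma$ as in Lemma~\ref{lem:net}(a). For linked $x,x'$ the boxes $b(x)$ and $b(x')$ are adjacent.

Two cases follow from a union bound and \eqref{eq:H}. If $v>\eta$, then
\[
  q\le\#\Gamma\,\e^{-nw}\le\e^{-(1-2\eta)t}.
\]
If $p>\eta$, we condition on $X$. A link requires that one of the at most $\e^H$ boxes adjacent to $b(X)$ receives no new point. Hence $q\le\e^{H-pnw}\le\e^{-(1-2\eta)pt}$.

From now on let $p,v\le\eta$. Let $X^0=X,X^1,X^2,\dots$ be the Markov chain obtained by repeating the resampling. The following inequality is a variant of \cite[Lemma~3.1]{HS}.

\begin{lem}\label{lem:chain}
For even $K$, the probability that $X^{k-1}$ and $X^k$ are linked for all $k=1,\dots,K$ is at least $q^K$.
\end{lem}

\begin{proof}
Put $Qf(x):=\E[f(X')\one_{\{X,X'\text{ linked}\}}\mid X=x]$. The pair $(X,X')$ is exchangeable and being linked is symmetric, so $Q$ is a self-adjoint contraction on $L_2([0,1]^{dn})$. The probability in question is $\langle1,Q^K1\rangle$. By Jensen's inequality for the spectral measure, it is at least $\langle1,Q1\rangle^K=q^K$.
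\end{proof}

We now bound the same probability from above. Let $\kappa:=\lceil\eta/p\rceil$ and $\theta:=p\kappa\in[\eta,2\eta]$. The $j$-th \emph{epoch} consists of the $\kappa$ steps from $X^{(j-1)\kappa}$ to $X^{j\kappa}$. Let $Z_j$ consist of those points of $X^{j\kappa}$ whose index is resampled in epoch $j$ but not in epoch $j+1$, and let $m_j$ be their number. Conditionally on the resampling times, all points of $Z_1,Z_2,\dots$ are independent and uniform. Moreover, $Z_j$ is part of $X^k$ for $j\kappa\le k\le(j+1)\kappa$.

Let $K=(2N+2)\kappa$ with $N\in\N$, and suppose that all $K$ consecutive pairs are linked. Then, for $j=1,\dots,2N$, the box $b(X^{(j+1)\kappa})$ lies in the cluster of $b(X^{j\kappa})$ with respect to $Z_j$. Given the resampling times, the expected number of sequences $a_1,\dots,a_{2N+1}\in\Gamma$ with each $a_{j+1}$ in the $Z_j$-cluster of $a_j$ is at most $\#\Gamma\prod_j\chi(m_j)$. The $m_j$ with even $j$ are i.i.d., and so are those with odd $j$. Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality therefore give
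\[
  q^{(2N+2)\kappa}\le\#\Gamma\ \E\prod_{j=1}^{2N}\chi(m_j)\le\#\Gamma\,\bigl(\E\chi(m_1)^2\bigr)^N .
\]
We take $N$-th roots and let $N\to\infty$. With Lemma~\ref{lem:cluster} and $\chi\le\#\Gamma$ this yields
\begin{equation}\label{eq:two}
  q^{2\kappa}\le\E\chi(m_1)^2\le\e^{2H}\,\E\e^{-2m_1w}+(\#\Gamma)^2\,\P(m_1w<8H).
\end{equation}

The variable $m_1$ is binomial with mean
\[
  \mu=n\bigl(1-(1-p)^\kappa\bigr)(1-p)^\kappa\ge n\theta(1-\theta/2)(1-\theta)\ge(1-3\eta)\theta n .
\]
Hence $\E\e^{-2m_1w}\le\e^{-2\mu w(1-w)}\le\e^{-2(1-5\eta)\theta t}$. Since $H\le\eta\theta t$, the first term in \eqref{eq:two} is at most $\e^{-2(1-6\eta)\theta t}$.

Next, $\mu w\ge(1-4\eta)\eta t\ge16H$. So Chernoff's bound gives $\P(m_1w<8H)\le\e^{-\mu/8}\le\e^{-\theta n/10}$. By Lemma~\ref{lem:net}(c) we have $\log\#\Gamma\le\eta^2n\le\theta n/40$. The second term in \eqref{eq:two} is thus at most $\e^{-\theta n/20}\le\e^{-2\theta t}$, because $v\le1/40$.

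Altogether, using $\eta\theta t\ge H\ge1$,
\[
  q^{2\kappa}\le2\,\e^{-2(1-6\eta)\theta t}\le\e^{-2(1-7\eta)p\kappa t}.
\]
This is \eqref{eq:goal}, and Theorem~\ref{thm:noise} is proven.

\section{Proof of Theorem~\ref{thm:degree} and Corollary~\ref{cor:circuit}}\label{sec:degree}

For a $v$-rule $A$, let $W_k(A)$ be the squared norm of the part of order $k$ in the ANOVA (Efron--Stein) decomposition of $\phi_{A(X)}$ with respect to $X_1,\dots,X_n$. By the standard properties of this decomposition, see \cite[Section~8.3]{OD}, we have $\sum_kW_k(A)\le1$ and
\begin{equation}\label{eq:anova}
\begin{gathered}
  \corr(D,v)^2=\sup_A\sum_{k\le D}W_k(A),\\
  \E\langle\phi_{A(X)},\phi_{A(X')}\rangle=\sum_k(1-p)^kW_k(A).
\end{gathered}
\end{equation}

\subsection{Below the threshold}

\begin{lem}\label{lem:low}
Assume \eqref{eq:cond}, $\delta\le1/3$ and $R\le\delta t$. Then
\[
  \corr((1-3\delta)t,v)^2\le2\,\e^{-\delta R}.
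\]
\end{lem}

\begin{proof}
Take $p:=R/t\le\delta$. By Theorem~\ref{thm:noise}, the expected overlap in \eqref{eq:anova} is at most $\e^{-R}+\e^{-(1-\delta)R}\le2\e^{-(1-\delta)R}$. For $k\le(1-3\delta)t$ we have $(1-p)^k\ge\e^{-pk/(1-\delta)}\ge\e^{-(1-2\delta)R}$. Now \eqref{eq:anova} gives the claim.
\end{proof}

If $t/(d+\log n)\to\infty$, the lemma eventually applies to any fixed $R$, with $\delta/3$ in place of $\delta$. This proves Theorem~\ref{thm:degree}(i).

\subsection{Above the threshold}

We construct rules that show the rate $pnv$ in Theorem~\ref{thm:noise} to be optimal. Two known results are needed. The first is the construction in \cite[Lemma~2.7]{HKKR}. For $m$ independent uniform points in $[0,1]^k$, it yields an empty box of expected volume at least $\e^{-m/k}$.

The second is \cite[Corollary~3]{BLM}, applied to $-Z$. Let $Z$ be a function of $X$, and let $Z^{(i)}$ be its value after replacing $X_i$ by an independent copy. If $\sum_i\E[(Z^{(i)}-Z)_+^2\mid X]\le c$ almost surely, then
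\begin{equation}\label{eq:BLM}
  \P(Z\le\E Z-x)\le\e^{-x^2/(4c)}\qquad(x\ge0).
\end{equation}
Combining a second moment bound with concentration is an idea of Frieze \cite{Fri}. The random order used below is the min-wise hashing of Broder \cite{Bro}.

\begin{lem}\label{lem:stable}
Under the assumptions of Theorem~\ref{thm:degree}(ii), fix $s>0$ and let $p:=s/t$. There are $v$-rules that succeed with probability $1-o(1)$ and satisfy
\[
  \E\langle\phi_{A(X)},\phi_{A(X')}\rangle\ge\tfrac12\e^{-s}-o(1).
\]
\end{lem}

\begin{proof}
Put $\ell:=\log(n/d)$. The assumptions imply $\ell\to\infty$ and $v\to0$. Since eventually $\ell\le t\le d\log\ell$, they also imply $d\ge\ell/\log\ell\to\infty$. Define
\[
  \gamma:=\e^{-\sqrt\ell},\qquad
  \eps:=\Bigl(\frac{\sqrt t+t\sqrt\gamma}{d}\Bigr)^{1/3},\qquad
  z:=\frac v{1-\eps},\qquad L:=\log\frac1z .
\]
Then $\eps\to0$ and $L/\ell\to1$.

\emph{Step 1: Candidates.} Let $g:=\lfloor d/3\rfloor$. For $u\in[0,L/g]^g$ set
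\[
  b_u:=\prod_{j=1}^g\Bigl([0,\e^{-u_j})\times[0,\e^{u_j-L/g})\Bigr)\times[0,1)^{d-2g}.
\]
Then $|b_u|=z$ and $|b_u\cap b_{u'}|=z\,\e^{-\|u-u'\|_1}$. Choose a maximal set of parameters $u$ with pairwise $\|\cdot\|_1$-distances at least $\sqrt\ell$, and call their boxes \emph{candidates}. Two candidates intersect in a volume of at most $\gamma z$. The balls of radius $\sqrt\ell$ around the chosen parameters have volume $(2\sqrt\ell)^g/g!$ and cover $[0,L/g]^g$. So the number of candidates is at least
\[
  \Bigl(\frac{L}{2\e\sqrt\ell}\Bigr)^g=\exp\bigl((\tfrac16-o(1))\,d\log\ell\bigr).
\]
On the other hand, $(1-z)^{-n}\le\exp((\frac17+o(1))\,d\log\ell)$. We can therefore form $N\to\infty$ disjoint groups of at least $(1-z)^{-n}$ candidates each.

\emph{Step 2: Many candidates are almost empty.} Fix a group and let $Z$ be the least number of points in one of its boxes. Two distinct candidates are both empty with probability at most $(1-2z+\gamma z)^n\le(1-z)^{2n}\e^{2\gamma nz}$. The second moment method gives
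\[
  \P(Z=0)\ge\tfrac12\e^{-2\gamma nz}.
\]
Replacing one point increases $Z$ by at most one, and only if the new point falls into a fixed minimizing box. So \eqref{eq:BLM} holds with $c=nz$. With $x=\E Z$ we get
\[
  (\E Z)^2\le4nz(\log2+2\gamma nz),\qquad\text{hence}\qquad \E Z=O(\eps^3d).
\]
By Markov's inequality, $\P(Z>\eps^2d)=O(\eps)$. Let $S$ be the set of candidates that contain at most $\eps^2d$ points of $X$. Applying Markov's inequality to the number of groups that miss $S$, we see that $\#S\ge N/2$ with probability $1-o(1)$.

\emph{Step 3: The rule.} Fix an order of the candidates and take the first $b\in S$. Apply the construction of \cite{HKKR} to the last $d-2g$ coordinates of the points in $b$. This gives an empty box inside $b$, which we return if its volume is at least $v=(1-\eps)z$. The choice of $b$ depends only on the first $2g$ coordinates. Hence the expected fraction of $b$ that is lost is at most $\eps^2d/(d-2g)\le3\eps^2$. So the rule succeeds with probability $1-o(1)$, uniformly in the order.

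\emph{Step 4: Stability.} If the rule picks the same $b$ for $X$ and $X'$ and succeeds both times, the overlap is at least $1-2\eps$. Define $S'$ for $X'$ in the same way as $S$. For a uniformly random order, the same $b$ is picked with probability $\E[\#(S\cap S')/\#(S\cup S')]$, where $0/0:=0$. It suffices to bound this from below by $\frac12\e^{-s}-o(1)$, since then some fixed order is as good.

Condition on the set $I$ of resampled indices and on the points $X_i$ with $i\notin I$. Let $S_0\supseteq S\cup S'$ be the set of candidates that contain at most $\eps^2d$ of these points. In probability we have $z\,\#I\to s$ and $\#S_0\to\infty$, so we may assume both. The sets $S$ and $S'$ are now i.i.d. Each $b\in S_0$ belongs to $S$ with a probability
\[
  \pi_b\ge(1-z)^{\#I}=\e^{-s}+o(1).
\]
For two distinct candidates, consider the numbers of points $X_i$, $i\in I$, that they contain. As $z\to0$ and $\gamma z\,\#I\to0$, this pair converges in total variation to two independent Poisson variables of mean $s$, uniformly over the candidates. Hence the events $\{b\in S\}$ have pairwise covariances $o(1)$, and so do the events $\{b\in S\cap S'\}$. By Chebyshev's inequality, with probability $1-o(1)$,
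\[
  \frac{\#(S\cap S')}{\#(S\cup S')}\ge\frac{\#(S\cap S')}{\#S+\#S'}
  =(1+o(1))\frac{\sum_{b\in S_0}\pi_b^2}{2\sum_{b\in S_0}\pi_b}\ge\tfrac12\e^{-s}-o(1). \qedhere
\]
\end{proof}

In particular, $\P(\disp(X)\ge v)\to1$. Now fix $\eta\in(0,1)$ and split the second sum in \eqref{eq:anova} at $(1-\eta)t$ and at $D:=(1+\delta)t$. The lowest part tends to zero by Theorem~\ref{thm:degree}(i). So Lemma~\ref{lem:stable} gives
\[
  \tfrac12\e^{-s}\le\e^{-(1-\eta)s}\,\liminf\corr(D,v)^2+\e^{-(1+\delta)s}.
\]
Letting first $\eta\to0$ and then $s\to\infty$ proves Theorem~\ref{thm:degree}(ii).

\subsection{Circuits}

We use the main lemma of Linial, Mansour and Nisan \cite{LMN}. It states that a Boolean function of uniform bits which is computed by a circuit of depth $h$ and size $T$ has squared $L_2$-distance at most $2T\,2^{-k^{1/h}/20}$ from the polynomials of degree at most $k$. Such polynomials in the digits of $X$ have degree at most $k$ in our sense.

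Let $B=B(X)$ be the output of a circuit as in Corollary~\ref{cor:circuit}. The numbers $c_k:=\binom{2k}k4^{-k}\le1$ are decreasing and satisfy $\sum_{k\ge0}c_k(1-x)^k=x^{-1/2}$ for $x\in(0,1]$. Thus
\[
  G(X):=\sum_{k=0}^nc_k(1-|B|)^k\,\one_B=\beta\,\phi_B
  \qquad\text{with}\qquad 1-(1-|B|)^{n+1}\le\beta\le1 .
\]
For fixed $y\in[0,1]^d$, the quantity $(1-|B|)^k\one_B(y)$ is the average over $y_1,\dots,y_k\in[0,1]^d$ of the Boolean functions
\[
  X\mapsto\one\{y\in B,\ y_1\notin B,\dots,y_k\notin B\}.
\]
Membership of a fixed point in $B$ is an AND of ORs of output digits and their negations. So each of these functions has a circuit of depth at most $h+4$ and size $\exp(O_h(d^{1/(h+5)}))$. For $d\ge d_0(h)$ it is therefore within $L_2$-distance $(n+1)^{-2}$ of the functions of degree at most $d$. Let $F$ be the orthogonal projection of $G$ onto the functions of degree at most $d$. By the triangle inequality, $\E\|G-F\|^2\le n^{-2}$, and clearly $\E\|F\|^2\le1$.

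Let $t=nv\ge C_1d$ with a sufficiently large absolute constant $C_1\ge2$. Since $\log n\le d$, Lemma~\ref{lem:low} applies for $d\ge6$ with $\delta=1/6$ and $R=t/d$. Consider the $v$-rule $A$ that returns $B$ if $V\ge v$ and fails otherwise. When it succeeds we have $\beta\ge1/2$. Hence
\[
  \P(V\ge v)\le2\,\E\langle G(X),\phi_{A(X)}\rangle\le2\corr(d,v)+\frac2n\le3\,\e^{-nv/(12d)}+\frac2n .
\]
Integration over $v\in(0,1)$ gives $\E V\le(C_1d+36d+2)/n$.

For the converse we implement the construction of \cite{HKKR}. Truncate all coordinates to $\lceil\log_2(4n)\rceil$ digits, and let $s$ be the power of two in $(\frac d{4n},\frac d{2n}]$. Start with the slab $[0,s)\times[0,1)^{d-1}$. For each point $X_i$ in the slab, let $Y_i$ be the largest of its last $d-1$ truncated coordinates, and intersect the corresponding side with $[0,Y_i)$. The result is empty and has volume at least $s\prod_iY_i$. Since $\E Y_i\ge1-2/d$, we get
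\[
  \E V\ge s(1-2s/d)^n\ge s(1-1/n)^n\ge\frac d{16n}.
\]
Only comparisons, one round of maxima and one round of minima are needed. These have circuits of bounded depth and polynomial size, which proves Corollary~\ref{cor:circuit}.

\section{Proof of Theorem~\ref{thm:torus}}\label{sec:torus}

Write $v_*:=1-d^{-d/n}$ and note that $v_*\ge1/(2n)$ for $d\ge2$.

\subsection{The upper bound}

We follow the counting in \cite{LL} with a finer grid. Fix $\eta\in(0,1/4)$ and let $u:=(1+\eta)v_*/(1-2\eta)$. We may assume that $u<1$.

Given a periodic box of volume at least $u$, round its side lengths down to numbers $\ell_k=\e^{-j_k\eta/d}$ with integers $j_k\ge0$. Then $\sum_kj_k\le\lambda d$, where $\lambda:=1+\eta^{-1}\log(1/u)=d^{o(1)}$. So there are at most $(\e(\lambda+1))^d=d^{o(d)}$ possible vectors $(\ell_1,\dots,\ell_d)$. The $k$-th side contains an arc of length $(1-\eta/d)\ell_k$ which starts at one of $\lceil d/(\eta\ell_k)\rceil$ equidistant points.

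Hence the box contains one of at most
\[
  d^{o(d)}\,(2d/\eta)^d\,\e^\eta/u=d^{(1+o(1))d}
\]
fixed periodic boxes of volume at least $(1-2\eta)u=(1+\eta)v_*$. By Bernoulli's inequality, each of them is empty with probability at most $(1-v_*)^{(1+\eta)n}=d^{-(1+\eta)d}$. It follows that
\[
  \E\widetilde{\disp}(X)\le u+d^{-(\eta-o(1))d}=u+o(v_*).
\]
As $\eta$ is arbitrary, this is the asserted upper bound.

\subsection{The algorithm}

The algorithm has a parameter $c>0$ and treats the coordinates $2,\dots,d$ in turn. Suppose that $m\ge1$ points are left. Find the largest $k\in\{1,\dots,m\}$ such that, in the current coordinate, some closed arc of length $k/(m+c)$ contains at least $k$ of them. By maximality it contains exactly $k$. Take the complement of this arc as the side of the box, and discard the $k$ points.

Such a step multiplies the volume by $(m-k+c)/(m+c)$. If we start with $m_0$ points and all of them are discarded, the product of these factors is $c/(m_0+c)$.

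\begin{lem}\label{lem:greedy}
Fix $\delta\in(0,1)$. Let $\delta\le n_0/(d\log d)\le1/\delta$, and define $c$ by
\[
  \frac c{n_0+c}=1-d^{-(1-\delta)d/n_0}.
\]
Started with at most $n_0$ independent uniform points, the algorithm discards all of them with probability $1-o(1)$, uniformly in $n_0$ and in the number of points.
\end{lem}

\begin{proof}
Constants may depend on $\delta$. The function $\Phi(x):=x\log(1+c/x)$, with $\Phi(0):=0$, is increasing and concave, and $\Phi(n_0)=(1-\delta)d\log d$. Both $c$ and $n_0$ are of order $d\log d$. Therefore, on $[d/(2\log d),n_0]$, the derivative
\[
  \Phi'(x)=\log(1+c/x)-\frac c{x+c}
\]
is bounded below by a positive constant and is $O(\log\log d)$. So for every integer $m\in[d/\log d,n_0]$ and large $d$ there is $k=O(\log d)$ with
\[
  (1-\delta/2)\log d\le\Phi(m)-\Phi(m-k)\le(1-\delta/3)\log d .
\]

Given the previous steps, the current coordinates of the $m$ remaining points are independent and uniform. A fixed arc of length $k/(m+c)$ contains exactly $k$ of them with probability
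\[
  \binom mk\frac{k^k(m-k+c)^{m-k}}{(m+c)^m}
  =\P\bigl(\Bin(m,\tfrac km)=k\bigr)\,\e^{\Phi(m-k)-\Phi(m)}\ge\frac{d^{-1+\delta/3}}{4k}.
\]
Here we used that $k$ is the mode of $\Bin(m,k/m)$ and that, by Markov's inequality, this distribution has mass at least $1/2$ on $\{0,\dots,2k-1\}$.

There are at least a constant times $d$ disjoint arcs of this length. For multinomial counts $N_i$ one has $\P(N_i<k\text{ for all }i)\le\prod_i\P(N_i<k)$, see \cite{Mal}. So one of the arcs contains at least $k$ points, except with probability $\exp(-d^{\delta/3-o(1)})=o(1/d)$.

Thus, with probability $1-o(1)$, every step with $m\ge d/\log d$ lowers $\Phi$ by at least $(1-\delta/2)\log d$. There are then at most $(1-\delta/2)d$ such steps. Every further step discards at least one point, so at most $d/\log d$ of them follow. For large $d$ the total is at most $d-1$.
\end{proof}

Let $n_0$ be the number in $[\delta d\log d,\ \delta^{-1}d\log d]$ that is closest to $n$. If $n\le n_0$, we run the algorithm on all points. For $n=n_0$ the volume is at least $1-d^{-(1-\delta)d/n}\ge(1-\delta)v_*$, by concavity. For $n<n_0$ it is at least $1-\e^{1-1/\delta}\ge1-\delta$.

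If $n>n_0$, we first restrict the first coordinate to an arc of length $(1-\delta)n_0/n$. With probability $1-o(1)$ at most $n_0$ points remain. Lemma~\ref{lem:greedy} then gives a volume of at least
\[
  (1-\delta)\frac{n_0}n\bigl(1-\e^{-(1-\delta)\delta}\bigr)\ge(1-\delta)^3\,\frac{d\log d}n\ge(1-\delta)^3v_* .
\]
In each step it suffices to examine the arcs that start at one of the points, so the cost is polynomial. Replacing $\delta$ by $\delta/3$ proves the algorithmic statement, and with it the lower bound on the expectation. The formula for $\widetilde N(\eps,d)$ follows since $\E\widetilde{\disp}(X)$ is non-increasing in $n$.

\section{Notes and remarks}\label{sec:notes}

Theorem~\ref{thm:noise} also holds for randomized rules whose random seed is independent of the points and is shared by $X$ and $X'$. This follows by conditioning on the seed.

In Theorem~\ref{thm:degree} a box is represented by its indicator function. Other representations can be treated with \eqref{eq:goal}. Let $F$ have degree at most $D$, take values in a Hilbert space, and have variance $\sigma^2$. Let $\Psi$ be any map from this space to boxes with $\rho(\Psi(y),\Psi(y'))\le\|y-y'\|$. Denote by $\alpha$ the probability that $\Psi(F(X))$ is empty and has volume at least $v$. By the ANOVA decomposition, this event holds for both $X$ and $X'$ with probability at least $\alpha^2$, and $\E\|F(X)-F(X')\|^2\le2pD\sigma^2$. If \eqref{eq:cond} holds with $R=1$ and $\delta=1/2$, we obtain
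\[
  \alpha^2\le\e^{-pnv/2}+2pD\sigma^2\qquad\text{for all }p\in(0,1].
\]
Hence $\alpha\to0$ whenever $d+\log n+D\sigma^2=o(nv)$.

Our lower bounds are unconditional, but they concern restricted classes of algorithms. An algorithm that runs in polynomial time need not be stable under resampling. Whether such an algorithm can find empty boxes of volume much larger than $d/n$ in the cube, say for $n=d^2$, remains open. It would also be interesting to know whether, for such $n$, the noise sensitivity of all $v$-rules sets in at a sharp value of $nv/d$. No attempt was made to optimize the constant in \eqref{eq:cond}.

\end{document}
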